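\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\crefname{assumption}{Assumption}{Assumptions}

\begin{document}

\title{Loss-weight schedules and negative feedback in block-preconditioned multiphysics physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block-diagonal Gauss--Newton (GN) preconditioning has been proposed as a replacement for loss-weight tuning in multiphysics physics-informed neural networks (PINNs). We prove that, even with an exact preconditioner for each network, changing the loss weights during training can achieve what no fixed weights can. The analysis is in function space, with one network per field and the continuous least-squares loss. For linear systems with a fixed number of fields, whose blocks are simultaneously diagonalizable with real symbols, the worst-case number of block GN steps at condition number $\Gamma$ is decided by the signs of the feedback loops between the fields. Without loops, one weighting gives $O(\log\Gamma)$ steps. If there are loops and all are negative, a weight schedule fixed in advance takes $\operatorname{polylog}\Gamma$ steps, whereas every block GN method with $m$ distinct weightings needs $\Gamma^{\Omega(1/m)}$, whatever its step sizes and momentum. If some loop is positive, every block GN method needs $\Omega(\Gamma)$ steps. We then treat the nonlinear one-dimensional Nernst--Planck--Poisson benchmark, including its double layer. With any fixed weights, every optimizer with suitably bounded steps needs $\Omega(1/\varepsilon)$ steps at Debye length $\varepsilon$; this includes stable descent with arbitrary per-network preconditioners. A cycle of four block GN steps with three weightings converges locally at a rate independent of $\varepsilon$.
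\end{abstract}

\section{Introduction}

Physics-informed neural networks (PINNs) \citep{raissi} solve a partial differential equation (PDE) by minimizing its squared residual. For a coupled system, a common design gives each field its own network and adds the residuals of the equations with scalar weights. Two decisions then govern training: how to precondition the gradients, and how to set the weights.

Each decision has its own literature. Adaptive weights based on gradient norms or the neural tangent kernel were introduced to repair gradient descent \citep{wang21,wang22}. Natural-gradient methods and operator preconditioning address the conditioning directly \citep{muller,deryck}, and optimizers such as SOAP \citep{vyas} supply cheaper layer-wise preconditioners.

For coupled systems, Park, Kim and Hong \citep{park} proved that block-diagonal Gauss--Newton (GN) preconditioning bounds the largest eigenvalue of the training kernel by the number of networks, at every coupling strength. They concluded that the preconditioner matters more than the weights. One of their experiments points the other way. On their Nernst--Planck--Poisson (NP+P) benchmark, the error of SOAP grows by a factor of $118$ as the Debye length falls from $1$ to $0.1$. With adaptive weights it grows by a factor of $2.3$. Other studies of charge transport also benefit from changing the loss during training \citep{pankaczy,ragan}.

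Such observations admit two explanations. Adaptive weighting may simply find good constants, which could have been used from the start. Alternatively, the change itself may be necessary. To our knowledge, no earlier result separates these possibilities for block-preconditioned training.

We aim to (i) decide whether changing the weights is ever necessary when every network is preconditioned exactly, and (ii) identify the coupling structures for which it overcomes strong coupling. The mechanism is that different frequencies of one PDE can require incompatible weights. Under negative feedback, every frequency has some good weighting, and a schedule can visit these weightings in turn.

\textbf{Contributions.}\;
All results concern the function-space setting of \cref{sec:background}.
(1)~For linear systems with simultaneously diagonalizable blocks, real symbols, a prescribed sign pattern and a fixed number of fields, we prove that the worst-case number of block GN steps is polylogarithmic in the condition number $\Gamma$ if and only if no feedback loop is positive (\cref{thm:main}). One schedule, independent of the PDE, covers all such cases.
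(2)~In the same class, we prove that one negative loop forces $\Gamma^{\Omega(1/m)}$ steps in the worst case on every block GN method that uses $m$ weightings. For two fields, the exponent $\Theta(1/m)$ is sharp.
(3)~For the nonlinear 1D NP+P benchmark of \citep{park}, we prove that every fixed weighting forces $\Omega(1/\varepsilon)$ steps on optimizers with bounded steps, in the sense of \cref{def:bounded} (\cref{thm:fixed}).
(4)~For the same benchmark, we give a four-step block GN cycle whose local convergence rate is independent of $\varepsilon$ (\cref{thm:cycle}).

\section{Background}
\label{sec:background}

\subsection{Multiphysics PINNs}

Consider $S\ge2$ fields $u=(u_1,\dots,u_S)$ and $S$ equations $\mathcal R_i(u)=0$, with solution $u^*$. Boundary conditions are imposed exactly. The errors $e_j=u_j-u_j^*$ lie in real Hilbert spaces $X_j$, and the residuals lie in real Hilbert spaces $Y_i$. A \emph{weighting} $\Lambda=\operatorname{diag}(\lambda_i)\ge0$ defines the loss
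\[
\|\mathcal R(u)\|_\Lambda^2=\sum_i\lambda_i\|\mathcal R_i(u)\|^2 .
\]
We let network $j$ move in all of $X_j$, and we evaluate the norms exactly. \Cref{rem:width} relates this setting to wide linearized networks.

\begin{remark}[Why the continuous loss]
The $O(1)$ iteration count in \citep{park} arises when each network can interpolate every sampled residual that it enters. In that regime, a small training loss does not imply a small error. Take their thermoelastic benchmark in the linearized dynamics, and start from the exact temperature. Both networks then remove the same share of the mechanical residual at each step. Half of the initial error in the second derivative of the displacement therefore survives at every collocation point, however many points are used. The continuous loss excludes this effect.
\end{remark}

\subsection{Block GN Methods}

Let $J_j(u)$ be the derivative of $\mathcal R$ with respect to $u_j$. The \emph{block GN direction} of field $j$ is the minimizer $d_j$ of $\|\mathcal R(u)+J_j(u)d_j\|_\Lambda$, taken with minimum norm if it is not unique. When the block is invertible,
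\[
d_j=-(J_j^*\Lambda J_j)^{-1}J_j^*\Lambda\,\mathcal R(u).
\]
This is the preconditioned gradient studied in \citep{park}.

\begin{definition}[Block GN method]
\label{def:method}
At step $t$, a block GN method chooses a weighting $\Lambda_t$, computes the directions $d_{j,t}$ at the iterate $u_t$, and selects
\[
u_{j,t+1}\in u_{j,0}+\operatorname{span}\{d_{j,0},\dots,d_{j,t}\}\qquad(1\le j\le S).
\]
The weights and coefficients may depend on the problem and the initial error in any way. The method \emph{uses $m$ weightings} if $\Lambda_t$ takes at most $m$ values, up to scalar multiples. It is a \emph{schedule} if its weights and coefficients do not depend on the initial error.
\end{definition}

The definition includes per-network learning rates, field-by-field training, momentum, preconditioned conjugate gradients and adaptive loss balancing.

\subsection{Weighting and Scaling}

The closest analysis of weights in coupled PINNs is that of Kouma and Bomisso \citep{kouma}. They study the kernel frequency by frequency, and find that a fixed weighting can improve one mode while degrading others. Peng and Yin \citep{peng} accelerate block descent through step sizes, with the loss held fixed.

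We also use several classical ideas. Bauer \citep{bauer} identified the spectral radius $\rho(|a||a^{-1}|)$ as the best condition number of a matrix $a$ under diagonal scaling, in the maximum norm. Negative cycles characterize sign-nonsingular matrices with positive diagonal \citep{bassett}, and Rump \citep{rump} related Bauer's number to the componentwise distance to singularity. Cycling a parameter to cover a spectrum goes back to alternating-direction methods \citep{peaceman}. The gap between constant and frequency-dependent scalings is familiar in robust control \citep{packard}. Updating potentials and concentrations from separate equations is due to Gummel \citep{gummel}.

\section{Benchmark Systems}
\label{sec:systems}

\subsection{1D Nernst--Planck--Poisson (Nonlinear, Negative Feedback)}

We take the NP+P benchmark of \citep{park} and measure length in Debye units. The domain is then $(0,\ell)$ with $\ell=1/\varepsilon$, and the residuals are
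\begin{equation}
\mathcal R_0=\phi''+c_+-c_-,\qquad \mathcal R_\pm=(c_\pm'\pm c_\pm\phi')' .
\label{eq:npp}
\end{equation}
The change of units only multiplies each loss term by a constant. The boundary conditions are $\phi(0)=\zeta>0$, $c_\pm(0)=e^{\mp\zeta}$, $\phi(\ell)=0$ and $c_\pm(\ell)=1$. The benchmark uses $\zeta=1$. The solution satisfies $(\phi^*)''=2\sinh\phi^*$ and $c_\pm^*=e^{\mp\phi^*}$. Errors lie in $X=H^2\cap H_0^1(0,\ell)$, and residuals lie in $L^2(0,\ell)$.

\subsection{Debye--H\"uckel Electrolytes (Linear, Negative Feedback)}

Consider any number of species, with valences $z_i$ and bulk concentrations $\bar c_i>0$. Linearizing about a uniform neutral state gives
\begin{equation}
r_0=-\varepsilon^2\Delta\psi-\sum_i z_in_i,\qquad r_i=-\Delta n_i-z_i\bar c_i\Delta\psi .
\label{eq:dh}
\end{equation}
We impose Dirichlet conditions on a bounded domain of any dimension. With the norm $\|\Delta\cdot\|$ on the errors, the condition number is $O(\varepsilon^{-2})$.

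\subsection{Reversible Reaction (Linear, Positive Feedback)}

On $\mathbb R^d$, two decaying species that exchange at rate $k$ give
\begin{equation}
r_1=(1-\Delta)e_1+k(e_1-e_2),\qquad r_2=(1-\Delta)e_2+k(e_2-e_1).
\label{eq:rd}
\end{equation}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{Setup and Notation}

Until \cref{sec:npp}, the system is linear. The residual is $r=Ae$, where $A$ is bounded and invertible, and we write $\kappa(A)=\|A\|\|A^{-1}\|$. A method \emph{reaches tolerance $\tau$ in $T$ steps} if $\|e_T\|\le\tau\|e_0\|$. Throughout, $\Gamma\ge2$ and $0<\tau\le1/2$.

\begin{assumption}[Modal system]
\label{asm:modal}
All $X_j$ and $Y_i$ can be identified unitarily with one space $L^2(\Xi,\mu)$ so that $(Ae)(\xi)=a(\xi)e(\xi)$, where $a(\xi)$ is a real $S\times S$ matrix.
\end{assumption}

We call $\xi$ a \emph{mode} and $a$ the \emph{symbol}, and we ignore null sets of modes. The system has \emph{degree $q\ge1$} if $a(\xi)$ equals $p(s(\xi))$ multiplied on the right by a diagonal matrix. Here $s$ is real-valued, and $p$ is a matrix of polynomials of degree at most $q$. By the spectral theorem, this covers well-posed systems whose blocks are real polynomials in one self-adjoint operator. That operator may have variable coefficients and act on any domain.

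A \emph{signed graph} $G$ is a directed graph on $\{1,\dots,S\}$ without self-loops, whose edges carry signs $\sigma_{j\to i}=\pm1$. The sign of a directed cycle is the product of its edge signs.

\begin{assumption}[Sign structure]
\label{asm:sign}
On every mode, $a_{ii}>0$. For $i\ne j$, we have $\sigma_{j\to i}a_{ij}\le0$ if $j\to i$ is an edge of $G$, and $a_{ij}=0$ otherwise.
\end{assumption}

A positive edge thus means that raising $u_j$ raises the value of $u_i$ that solves equation $i$. Systems \eqref{eq:dh} and \eqref{eq:rd} have degree one. Every cycle of \eqref{eq:dh} is negative, and the cycle of \eqref{eq:rd} is positive. Let $\mathcal C(G,\Gamma)$ be the class of systems that satisfy both assumptions and have $\kappa(A)\le\Gamma$.

\begin{theorem}[Feedback trichotomy]
\label{thm:main}
Let $G$ be a signed graph on $S$ vertices.
\begin{enumerate}
\item[(a)] If $G$ has no cycle, a schedule with one weighting reaches tolerance $\tau$ on all of $\mathcal C(G,\Gamma)$ in $O_S(\log(\Gamma/\tau))$ steps.
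\item[(b)] If $G$ has no positive cycle, a schedule depending only on $S,\Gamma,\tau$ reaches tolerance $\tau$ on all of $\mathcal C(G,\Gamma)$ in
\[
O_S\bigl(\log^{S-1}\Gamma\,\bigl(\log^{S-1}\Gamma+\log(1/\tau)\bigr)\bigr)
\]
steps. For a system of degree $q$, a schedule adapted to the system takes a number of steps polynomial in $S$, $q$ and $\log(\Gamma/\tau)$.
\item[(c)] If $G$ has a negative cycle, $m\ge1$ and $\Gamma\ge4^{8m}S$, there are a system in $\mathcal C(G,\Gamma)$ and an initial error for which every block GN method with $m$ weightings needs at least
\[
\tfrac1{80}(\Gamma/S)^{1/(16m)}\log(1/\tau)
\]
steps to reach tolerance $\tau$.
\item[(d)] If $G$ has a positive cycle and $\Gamma\ge16S$, there are a system in $\mathcal C(G,\Gamma)$ and an initial error for which every block GN method needs at least $\frac{\Gamma}{108S}\log(1/\tau)$ steps. Unit weights achieve $O_S(\Gamma\log(\Gamma/\tau))$ steps on the whole class.
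\end{enumerate}
\end{theorem}

Part (a) is elementary. Parts (b) and (c) give the separation. When cycles exist and all are negative, a polylogarithmic step count is possible, but it requires $\Omega(\log\Gamma/\log\log\Gamma)$ different weightings in the worst case. \Cref{sec:upper} proves the upper bounds, and \cref{sec:lower} proves the lower bounds.

\subsection{Schedules Resolve Negative Feedback}
\label{sec:upper}

For an invertible matrix $a$, put $N=|a||a^{-1}|$, with absolute values taken entrywise. Then $N_{ii}\ge1$, and $N_{ik}\le\kappa(a)$ by Cauchy--Schwarz. Write a positive weighting as $\Lambda=W^2$, with $W=\operatorname{diag}(w_i)$. We say that $W$ is \emph{$B$-good} for a mode if
\[
w_iN_{ik}\le Bw_k\qquad\text{for all }i,k.
\]

Under \cref{asm:modal}, block GN directions are computed mode by mode. The step $e\leftarrow e+\eta d$ maps $Wr$ to $(I-\eta K)Wr$, where $K$ is the sum of the orthogonal projectors onto the columns of $Wa$. As observed in \citep{park}, $0\preceq K\preceq SI$.

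\begin{lemma}[Good weights]
\label{lem:good}
If $W$ is $B$-good for a mode, then $K\succeq(SB)^{-2}I$ on that mode.
\end{lemma}

\begin{proof}
We have $K=\hat a\hat a^\top$, where $\hat a$ is $Wa$ with normalized columns. Let $a_j$ be the columns of $a$, and let $r=ae$. Since $|e|\le|a^{-1}||r|$,
\[
\sum_j\|Wa_j\|^2e_j^2\le\bigl\|W|a||e|\bigr\|^2\le\bigl\|WN|r|\bigr\|^2\le(SB)^2\|Wr\|^2 .
\]
Hence the smallest singular value of the square matrix $\hat a$ is at least $1/(SB)$.
\end{proof}

A weighting that is bad for a mode makes little progress there, but it does not increase the residual in its own norm. We can therefore combine several weightings.

\begin{lemma}[Switching]
\label{lem:switch}
Let $A$ be modal with $\kappa(A)\le\Gamma$. Suppose that for each mode, one of $W_1,\dots,W_m$ is $B$-good. Put $W_0=W_{m+1}=I$ and $\Theta=\prod_{l=0}^m\|W_{l+1}W_l^{-1}\|$. Then a schedule with these weightings reaches tolerance $\tau$ in
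\[
m\Bigl\lceil\tfrac12S^{3/2}B\log(2\Gamma\Theta/\tau)\Bigr\rceil
\]
steps.
\end{lemma}

\begin{proof}
In stage $l$, take $T_0$ steps with weighting $W_l^2$. As step sizes, use the reciprocals of the roots of the degree-$T_0$ Chebyshev polynomial for $[(SB)^{-2},S]$. Normalized to equal one at zero, this polynomial is bounded by $1$ on $[0,S]$. On $[(SB)^{-2},S]$ it is bounded by $\beta=2\exp(-2T_0/(S^{3/2}B))$.

Fix a mode. Stage $l$ does not increase $\|W_lr\|$. By \cref{lem:good}, at least one stage multiplies it by at most $\beta$. The changes of norm cost a total factor of at most $\Theta$. Thus $\|r_T(\xi)\|\le\Theta\beta\|r_0(\xi)\|$ on every mode, and so $\|e_T\|\le\Gamma\Theta\beta\|e_0\|$.
\end{proof}

The constant stable step $\eta=1/S$ can replace the Chebyshev steps, at the price of replacing $S^{3/2}B$ by a constant multiple of its square. The next lemma is a form of Bauer's scaling \citep{bauer}, with a bound on the range of the weights.

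\begin{lemma}[Weights for one mode]
\label{lem:bauer}
If $\kappa(a)\le\Gamma$ and $\rho(N)\le R$, there is $x\in[1,\Gamma^{S-1}]^S$ such that $\operatorname{diag}(1/x_i)$ is $R$-good.
\end{lemma}

\begin{proof}
Let $x_i$ be the supremum of $\prod_l(N_{i_{l-1}i_l}/R)$ over all walks starting at $i$, including the empty walk. A closed walk has product at most one, because $\rho(N)\le R$. The supremum is therefore attained on a path with at most $S-1$ edges. Since $R\ge1$, this gives $1\le x_i\le\Gamma^{S-1}$. Prepending an edge shows that $N_{ik}x_k\le Rx_i$.
\end{proof}

\begin{theorem}[Weight sweep]
\label{thm:sweep}
Let $A$ be modal, with $\kappa(A)\le\Gamma$ and $\rho(N(\xi))\le R$ on every mode.
\begin{enumerate}
\item[(i)] Let $b\ge2$, let $L\ge0$ be an integer with $b^{L+1}>\Gamma^{S-1}$, and put $m=(2L+1)^{S-1}$. A schedule with $m$ weightings, otherwise independent of $A$, reaches tolerance $\tau$ in
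\[
O\bigl(S^{3/2}bR\,m\,(m\log b+\log(\Gamma/\tau))\bigr)
\]
steps.
\item[(ii)] If $A$ has degree $q$, then for some $m=O(S^5q\log\Gamma)$ a schedule reaches tolerance $\tau$ in
\[
O\bigl(S^{3/2}(R+S)\,m\,(Sm\log\Gamma+\log(1/\tau))\bigr)
\]
steps.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use all weightings with $w_S=1$ and $w_i=b^{l_i}$ for $i<S$, where $l\in\{-L,\dots,L\}^{S-1}$. Traverse this grid back and forth, so that each move changes one coordinate by one. Then $\Theta\le b^{m-1+2L}\le b^{2m}$.

For a given mode, take $x$ from \cref{lem:bauer} and set $k_i=\lfloor\log_bx_i\rfloor\in[0,L]$. The grid point $w_i=b^{k_S-k_i}$ satisfies $w_i/w_j\le b\,x_j/x_i$, so it is $bR$-good. Apply \cref{lem:switch}.

(ii) We have $N_{ik}=\sum_j|f_{ijk}(s)|$, where $f_{ijk}=p_{ij}(p^{-1})_{jk}$ is a rational function of degree at most $Sq$. On the modes, $|f_{ijk}|\le\Gamma$. Cut the real line at the zeros of $\det p$. Also cut it wherever a nonconstant $f_{ijk}$ equals $\pm2^l$, for integers
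\[
-\lceil(S-1)\log_2\Gamma\rceil\le l\le\lceil\log_2\Gamma\rceil .
\]
This produces $O(S^5q\log\Gamma)$ cells, each a point or an open interval. If two modes have values $s,s_0$ in the same cell, then
\[
|f_{ijk}(s)|\le2|f_{ijk}(s_0)|+\Gamma^{1-S}.
\]
In each occupied cell, choose one mode and take its weights from \cref{lem:bauer}. Ratios of these weights are at most $\Gamma^{S-1}$, so they are $(2R+S)$-good throughout the cell. Apply \cref{lem:switch} with $\Theta\le\Gamma^{(S-1)(m+1)}$.
\end{proof}

It remains to bound $R$. We use the following theorem of Rump \citep{rump}. If $a$ is a real invertible $S\times S$ matrix, there is a real singular matrix $a+E$ with
\begin{equation}
|E|\le\frac{(3+2\sqrt2)S}{\rho(|a^{-1}||a|)}\,|a|\qquad\text{entrywise.}
\label{eq:rump}
\end{equation}

\begin{lemma}[Negative feedback]
\label{lem:negative}
Under \cref{asm:sign}, if $G$ has no positive cycle, then $\rho(N)\le6S$ on every mode.
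\end{lemma}

\begin{proof}
Expand $\det a$ over permutations. A cycle of length $n\ge2$ and sign $\sigma$ contributes a factor of sign $(-1)^{n-1}(-1)^n\sigma=-\sigma$. All terms are therefore nonnegative, and the diagonal term is positive; this is the criterion of \citep{bassett}. The same holds for $a+E$ whenever $|E|\le\alpha|a|$ with $\alpha<1$. Hence the coefficient in \eqref{eq:rump} is at least one. Finally, $\rho(|a^{-1}||a|)=\rho(N)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in \cref{thm:main}]
For (a), order the fields so that $a$ is lower triangular. Then $N$ is lower triangular with unit diagonal, and $w_i=\Gamma^{-i}$ is $1$-good for every mode. Apply \cref{lem:switch} with $m=1$. For (b), combine \cref{lem:negative} with \cref{thm:sweep}, taking $b=2$ and $L=\lfloor(S-1)\log_2\Gamma\rfloor$ in part (i). For (d), note that $W=I$ is $\Gamma$-good for every mode.
\end{proof}

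In particular, the electrolyte system \eqref{eq:dh} can be trained in $\operatorname{polylog}(1/(\varepsilon\tau))$ steps, on any bounded domain and with any fixed set of species.

\begin{corollary}[Two fields]
For a negative cycle on two fields, a schedule with at most $m$ weightings reaches tolerance $\tau$ on $\mathcal C(G,\Gamma)$ in $O(m\Gamma^{2/m}(m+\log(\Gamma/\tau)))$ steps. The best exponent of $\Gamma$ therefore lies between $1/(16m)$ and $2/m$.
\end{corollary}

\begin{proof}
Take $L=\lfloor(m-1)/2\rfloor$ and $b=2\Gamma^{1/(L+1)}$ in \cref{thm:sweep}(i), and compare with \cref{thm:main}(c).
\end{proof}

\subsection{Why Few Weightings Are Not Enough}
\label{sec:lower}

The lower bounds view the error after $T$ steps as a rational function of the mode. The loss weights determine its poles. We first record an integral form of the Bernstein--Walsh inequality; see \citep{ransford} for the potential theory used here.

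Let $E\subset\mathbb R$ be a finite union of nondegenerate compact intervals, and let $z_0\notin E$. On the complement of $E$ in the Riemann sphere, let $\omega$ be harmonic measure at $z_0$, and let $g_E$ be the Green function with pole $z_0$.

\begin{lemma}[Rational functions]
\label{lem:rational}
Let $f$ be rational with at most $n$ poles, counted with multiplicity and including infinity. Suppose that no pole lies in $E\cup\{z_0\}$, and that $g_E\le\alpha$ at every pole. Then $\|f\|_{L^2(\omega)}\ge e^{-n\alpha}|f(z_0)|$.
\end{lemma}

\begin{proof}
Subtract from $\log|f|$ the Green functions centered at the poles of $f$. The result is subharmonic off $E$ and has boundary values $\log|f|$. By symmetry of the Green function, $\log|f(z_0)|-n\alpha\le\int\log|f|\,d\omega$. Jensen's inequality finishes the proof.
\end{proof}

We also use Harnack's inequality in the following form. If a disc of radius $r$ contains $E$ and $z_0$, then $g_E\le3g_E(\infty)$ at all points at distance at least $2r$ from its center.

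\begin{proof}[Proof of the lower bounds in \cref{thm:main}]
Label the cycle $1\to2\to\dots\to n\to1$. Changing the sign of a field and of its equation preserves the class of block GN methods. We may therefore assume that every edge of the cycle except $n\to1$ is positive. For $w\ge1$, define the symbol $a(z,w)$ by
\[
r_1=e_1-\frac zw e_n,\qquad r_2=e_2-we_1,\qquad r_i=e_i-e_{i-1}\quad(3\le i\le n),
\]
and $r_i=e_i$ for $i>n$. It satisfies \cref{asm:sign} when $z$ has the sign of the cycle. On the cycle, $a=I-C$ with $C^n=zI$, so $a^{-1}=(I+C+\dots+C^{n-1})/(1-z)$. Hence, with $M_0=\max(w,|z|)$,
\begin{equation}
\|a\|\le1+M_0,\qquad\|a^{-1}\|\le\max\bigl(1,\,SM_0/|1-z|\bigr).
\label{eq:norms}
\end{equation}
At $z=1$, the vector $(1/w,1,\dots,1,0,\dots,0)$, with $n$ nonzero entries, lies in the kernel. Let $v_w$ be its normalization, and use the initial error $e_0(z)\equiv v_w$.

Fix any run of a block GN method. Its weights and coefficients are real numbers that do not depend on $z$. The directions are
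\[
d_{j,t}(z)=-\frac{\sum_i\lambda_{i,t}a_{ij}(z)r_{i,t}(z)}{\sum_i\lambda_{i,t}a_{ij}(z)^2},
\]
with $d_{j,t}=0$ if the denominator vanishes identically. Only the denominator for $j=n$ can depend on $z$. It equals
\[
D_t(z)=\lambda_{n,t}+\lambda_{1,t}z^2/w^2,
\]
and we replace it by $1$ if it vanishes identically.

By induction, each component of $e_T$ is a polynomial of degree at most $3T$ divided by $\prod_{t<T}D_t$. It has at most $3T$ poles, each at infinity or at a point
\begin{equation}
z=\pm\mathrm i\,w\sqrt{\lambda_{n,t}/\lambda_{1,t}}.
\label{eq:poles}
\end{equation}
At $z=1$ all residuals and directions vanish, so $e_T(1)=v_w$. We apply \cref{lem:rational} to each component, with $z_0=1$.

\emph{Positive cycle.}\; Put $w=1$, $\delta=4S/\Gamma\le1/4$ and
\[
E=\{z\in\mathbb R:\delta\le|z-1|\le1/2\}.
\]
Take $(\Xi,\mu)=(E,\omega)$. By \eqref{eq:norms}, $\kappa(A)\le15S/(4\delta)\le\Gamma$. The map $z\mapsto(z-1)^2$ reduces $E$ to a single interval and gives $g_E(\infty)=\operatorname{artanh}(2\delta)\le3\delta$. Every pole satisfies $|z-1|\ge1$, so $g_E\le9\delta$ there. Thus
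\[
\|e_T\|\ge e^{-27\delta T}\|e_0\|,
\]
which proves (d).

\emph{Negative cycle.}\; Put $Q=\frac12(\Gamma/S)^{1/(8m)}\ge2$ and $E=[-Q,-1/Q]$. Let $(\Xi,\mu)$ consist of $2m$ copies of $(E,\omega)$. On copy $k=0,\dots,2m-1$, use $w=(2Q)^{2k}$. Then $M_0\le(2Q)^{4m-2}$, and \eqref{eq:norms} gives $\kappa(A)\le S(2Q)^{8m}=\Gamma$.

Each weighting places the poles \eqref{eq:poles} in the annulus $1/(2Q)<|z|<2Q$ on at most one copy. At least $m$ copies therefore have no pole in this annulus. The Green function of an interval gives
\[
g_E(\infty)=2\operatorname{arsinh}\bigl((Q-1)^{-1/2}\bigr)\le3/\sqrt Q .
\]
By Harnack's inequality and the symmetry $g_E(1/z)=g_E(z)$, we have $g_E\le9/\sqrt Q$ outside the annulus. Summing over these $m$ copies gives
\[
\|e_T\|\ge2^{-1/2}e^{-27T/\sqrt Q}\|e_0\| .
\]
Since $\tau\le1/2$, reaching tolerance $\tau$ requires $T\ge\sqrt Q\log(1/\tau)/54$. This proves (c).
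\end{proof}

The obstruction from positive feedback also occurs in a standard PDE.

\begin{corollary}[Fast reversible reaction]
\label{cor:reaction}
For \eqref{eq:rd} with $k\ge4$, there is an initial error for which every block GN method needs $\Omega(\sqrt k\log(1/\tau))$ steps to reduce the $L^2$ error by a factor $\tau$.
\end{corollary}

\begin{proof}
Let $s\ge1$ be the spectral variable of $1-\Delta$. The symbol annihilates $(1,1)$ at $s=0$. Take $E=[1,k/2]$, $z_0=0$ and $e_0=(f,f)$, where $f$ has spectral measure $\omega$. Such an $f$ exists because $\omega$ is absolutely continuous.

The denominators are $\lambda_1(s+k)^2+\lambda_2k^2$ and its counterpart with the weights exchanged. Their zeros have real part $-k$. Each component of $e_T$ is therefore $f$ times a rational multiplier that equals $1$ at $s=0$ and has at most $4T$ poles. At these poles, $g_E\le3g_E(\infty)=O(k^{-1/2})$. Apply \cref{lem:rational}.
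\end{proof}

\begin{remark}[Scope of the sign condition]
A positive loop with small gain need not be an obstacle. The reaction--diffusion chain of \citep{park} has backward rates equal to one. Its symbol is a positive diagonal matrix times $I-C$, with $C\ge0$. The number $\rho(C)^2$ is the sum of its two loop gains, which is at most $2/(1+\pi^2)$ for every forward rate. Hence $\rho(N)=(1+\rho(C))/(1-\rho(C))<3$, and \cref{thm:sweep} applies.
\end{remark}

\begin{remark}[\cref{asm:modal} cannot simply be dropped]
\label{rem:noncommuting}
On $\ell^2(\mathbb Z)$, let $L_0$ and $L_1$ be the graph Laplacians of the even and odd edges. Consider
\[
u_1+(\delta^2+L_0)^{-1}u_2=0,\qquad u_2-(\delta^2+L_1)u_1=f,
\]
where $f$ is supported at the origin. Both coupling operators are positive definite, so the loop is negative. The condition number is $\delta^{-O(1)}$. Starting from zero, each block GN step enlarges the support by at most two sites in each direction, whatever the weights. The solution $u_1^*=-(2\delta^2+L_0+L_1)^{-1}f$ decays like $e^{-\Theta(\delta)|n|}$. Halving its error therefore takes $\Omega(1/\delta)$ steps. This is the usual propagation argument; compare \citep{arjevani}.
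\end{remark}

\subsection{The Nernst--Planck--Poisson Benchmark}
\label{sec:npp}

System \eqref{eq:npp} is nonlinear, and its double layer gives the linearization variable coefficients. The modal theory therefore does not apply. We prove a separation directly, beginning with a lower bound that allows arbitrary preconditioners.

\begin{definition}[Bounded steps]
\label{def:bounded}
A sequence of iterates is \emph{$M$-bounded} for a weighting $\Lambda$ if, for all $j$ and $t$,
\[
\|J_j(u_t)(u_{j,t+1}-u_{j,t})\|_\Lambda\le M\|\mathcal R(u_0)\|_\Lambda .
\]
\end{definition}

In words, no single network changes the residual in one step by more than $M$ times its initial size.

\begin{remark}[Methods with bounded steps]
\label{rem:bounded}
Consider updates $-P_{j,t}J_j^*\Lambda\mathcal R$, with arbitrary $P_{j,t}\succeq0$ that obey the stability condition $\|\sum_jWJ_jP_{j,t}J_j^*W\|\le2$, where $W=\Lambda^{1/2}$. They are $2$-bounded as long as the loss does not exceed its initial value. In the linearized dynamics, that requirement holds automatically. This class contains the stable diagonal preconditioners of \citep[Proposition 3]{park}, as well as stable Kronecker-factored and block GN preconditioners.

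In the linearized dynamics, replacing the gradient by an average of past gradients also gives $2$-bounded steps, provided the loss stays below its initial value. Nesterov's method with a fixed block-diagonal $P$ satisfying $P^{-1}\succeq J^*\Lambda J$ is $1$-bounded, because $\|r_t\|_\Lambda^2+\|u_t-u_{t-1}\|_{P^{-1}}^2$ does not increase. Conjugate gradients need not have bounded steps.
\end{remark}

\begin{theorem}[Every fixed weighting is slow]
\label{thm:fixed}
For each $\zeta>0$ there are $c_0,\varepsilon_0>0$ such that the following holds. For every $\varepsilon\le\varepsilon_0$ there is a smooth perturbation $e_0\in X^3$ with this property. Let $M\ge1$, and start \eqref{eq:npp} at $u^*+\alpha e_0$, where $\alpha>0$ is sufficiently small in terms of $\zeta,\varepsilon,M$. Then, for every $\Lambda>0$, every sequence that is $M$-bounded for $\Lambda$, and every
\[
t\le\frac{c_0}{M\varepsilon},
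\]
the $L^2$ error of $c_+$ or of $\phi$ is at least half of its initial value. For the linearized problem, any $\alpha>0$ is allowed.
\end{theorem}

The perturbation has two parts. One is a broad neutral excess of both ions, which a large Poisson weight makes slow to remove. The other is a narrow potential bump with the ions in Boltzmann equilibrium, which a small Poisson weight makes slow to remove. The proof is in \cref{app:fixed}.

Now allow the weights to change. First update $c_+$ with weights $(\lambda_0,\lambda_+,\lambda_-)=(0,1,0)$, and then $c_-$ with weights $(0,0,1)$, both with step size one. These two steps set $c_\pm=e^{\mp\phi}$. Then repeat the cycle in \cref{tab:cycle}.

\begin{table}[ht]
\caption{The four-step cycle. Each step moves one field along its block GN direction, without damping or momentum.}
\label{tab:cycle}
\centering
\begin{tabular}{@{}cccc@{}}
\toprule
Step & Field & $(\lambda_0,\lambda_+,\lambda_-)$ & Step size\\
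\midrule
1 & $\phi$ & $(1,1,0)$ & $\theta$\\
2 & $c_+$ & $(1,1,0)$ & $\eta$\\
3 & $\phi$ & $(0,1,0)$ & $1$\\
4 & $c_-$ & $(0,0,1)$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}[A rate independent of the Debye length]
\label{thm:cycle}
For each $\zeta>0$ there are $\theta,\eta\in(0,1]$, $\varrho<1$ and $C$, depending only on $\zeta$, such that the following holds for every $\varepsilon\le\min(1,1/\zeta)$. Suppose that $\phi_0$ lies in a sufficiently small $H^2$-neighborhood of $\phi^*$, which may depend on $\varepsilon$. Then, after $n$ cycles on \eqref{eq:npp}, we have $c_\pm=e^{\mp\phi_n}$ and
\[
\|\phi_n-\phi^*\|_{H^2(0,\ell)}\le C\varrho^n\|\phi_0-\phi^*\|_{H^2(0,\ell)} .
\]
For the linearized problem, the estimate holds from every initial error.
\end{theorem}

The proof is in \cref{app:cycle}. From the initial state constructed for \cref{thm:fixed}, the cycle halves all three $L^2$ errors in $O_\zeta(1)$ steps, because that state has $\|\phi_0-\phi^*\|_{H^2}\le C\|\phi_0-\phi^*\|_{L^2}$. \Cref{thm:fixed} already permits field-by-field updates and different step sizes. The gain therefore comes from changing the weights.

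\begin{remark}[A global version with damping]
If a damped preconditioner is allowed, a classical iteration gives global convergence. Alternate the two steps that set $c_\pm=e^{\mp\phi}$ with the update $\phi\leftarrow\phi+g$, where $g\in X$ minimizes $\|\mathcal R_0+g''\|^2+\sigma\|g'\|^2$. Then $\sigma g-g''=\mathcal R_0$. This is the monotone iteration of \citep{sattinger}, in Gummel's decoupled form.

Take $\sigma=2\cosh(\zeta+\|\phi_0-\phi^*\|_\infty)$. The error $\psi=\phi-\phi^*$ satisfies $(\sigma-\partial^2)\psi_{\rm new}=(\sigma-k)\psi$, for a function $k$ with $2\le k\le\sigma$. By the maximum principle, it contracts in $L^\infty$ by the factor $1-2/\sigma$, for every $\varepsilon$. \Cref{thm:cycle} shows that, near the solution, no specially chosen damping is needed.
\end{remark}

\begin{remark}[Wide networks]
\label{rem:width}
For a linear problem, restrict field $j$ to move in a closed subspace $V_j^{(p)}$, such as the tangent space of a network of width $p$. Suppose that $\operatorname{dist}(x,V_j^{(p)})\to0$ for every $x\in X_j$. In all the schedules above, the weighted GN blocks that are used are invertible. The restricted direction is the orthogonal projection of the full direction onto $V_j^{(p)}$, in the inner product of that block. These projections converge strongly to the identity, and so does any finite composition of steps to its unrestricted counterpart. For each initial error, sufficiently wide linearized networks therefore reach tolerance $2\tau$ in the same number of steps.
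\end{remark}

\section{Discussion}

\textbf{Preconditioning and weighting.}\; Block GN makes training insensitive to the scale of each field, separately at each frequency. Loss weights control the scale of each equation, but they use one number for all frequencies. A schedule removes this restriction at polylogarithmic cost (\cref{thm:sweep}). What remains is the number $\rho(|a||a^{-1}|)$, which no scaling changes. Negative feedback keeps it bounded, and positive feedback need not.

\textbf{Adaptive balancing.}\; \Cref{thm:main}(c) counts weightings regardless of how they are chosen. In the worst case, no block GN method achieves polylogarithmic cost by searching briefly for good weights and then freezing them, if the search visits only a bounded number of weightings. On NP+P, \cref{thm:fixed,thm:cycle} are consistent with the gain from adaptive weights reported in \citep{park}. We do not prove that gradient-norm balancing finds a good schedule.

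\textbf{Limitations.}\; The upper bounds use exact block GN directions, exact integrals and exactly imposed boundary conditions. They do not analyze SOAP or feature learning, and \cref{rem:width} gives no bound on the required width. The weight sweep may amplify errors temporarily, which could matter at finite precision. The lower bounds in \cref{thm:main} use constructed symbols, whereas \cref{cor:reaction,thm:fixed} concern specific PDEs. \Cref{thm:fixed} does not cover unbounded steps, and \cref{thm:cycle} is local and one-dimensional. We report no experiments.

\section{Conclusion}

Exact preconditioning of each network does not make loss weighting redundant. For modal systems with a fixed number of fields, the signed coupling graph determines what block GN methods can achieve in the worst case. Fixed weights suffice without feedback, changing weights are necessary and sufficient for polylogarithmic cost under negative feedback, and positive feedback defeats all weights. On the nonlinear NP+P benchmark, changing the weights replaces an $\Omega(1/\varepsilon)$ lower bound for bounded-step methods by a local rate independent of $\varepsilon$. Finding an automatic balancing rule with the same guarantees remains open.

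\appendix

\section{Proofs for the NP+P Benchmark}

Throughout this appendix, $\ell\ge\max(1,\zeta)$. Norms without subscripts are $L^2(0,\ell)$ norms. Constants $C$ and $a_i>0$ depend only on $\zeta$.

\subsection{The Equilibrium and Its Linearization}

Write $\varphi=\phi^*$. The maximum principle gives $\varphi\ge0$, and hence $\varphi''\ge2\varphi$. By comparison, $\varphi(y)\le\zeta e^{-\sqrt2y}$. The function $\varphi$ is convex and nonincreasing, so $|\varphi'(y)|\le\varphi(y-1)$ for $y\ge1$. Therefore
\begin{equation}
\varphi+|\varphi'|+|\varphi''|\le Ce^{-y}\qquad(y\ge1).
\label{eq:decay}
\end{equation}
The first integral of the equation is
\begin{equation}
(\varphi')^2=4(\cosh\varphi-1)+p^2,\qquad p=|\varphi'(\ell)|\le\zeta/\ell\le1 .
\label{eq:integral}
\end{equation}
In particular, $|\varphi'|\ge2\sqrt2\sinh(\varphi/2)$. Since $\varphi''=4\sinh(\varphi/2)\cosh(\varphi/2)$, we obtain
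\begin{equation}
|\varphi'|\le C,\qquad0\le\varphi''\le C|\varphi'|\qquad\text{on }(0,\ell).
\label{eq:slope}
\end{equation}

Let $(\psi,n_+,n_-)$ be the errors in $(\phi,c_+,c_-)$, and put $\mathcal L_\pm v=(c_\pm^*v')'$. The linearized residuals are
\begin{equation}
r_0=\psi''+n_+-n_-,\qquad r_\pm=\mathcal L_\pm\bigl(n_\pm/c_\pm^*\pm\psi\bigr).
\label{eq:linear}
\end{equation}
Each $\mathcal L_\pm$ is symmetric and is an isomorphism from $X$ onto $L^2$.

\subsection{Proof of \cref{thm:fixed}}
\label{app:fixed}

Fix a nonzero $b\in C_c^\infty(-1,1)$. For large $\ell$, define a broad bump and a narrow bump by
\[
\beta(y)=\ell^{-1/2}b(4y/\ell-2),\qquad z(y)=b(y-\ell/2).
\]
Both are supported in $(\ell/4,3\ell/4)$. Let $e_0$ have components
\[
\psi=\varepsilon z'',\qquad n_\pm=\beta\mp\varepsilon c_\pm^*z'' .
\]
By \eqref{eq:linear},
\[
r_0=\varepsilon\bigl(z''''-(c_+^*+c_-^*)z''\bigr),\qquad r_\pm=(\beta'\pm\beta\varphi')'.
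\]
By \eqref{eq:decay}, $\|r_0\|\le C\varepsilon$ and $\|r_\pm\|\le C\varepsilon^2$. The nonlinear residual at $u_0=u^*+\alpha e_0$ is $\alpha r+O_\varepsilon(\alpha^2)$.

Put $w_i=\sqrt{\lambda_i}$, and choose $s\in\{+,-\}$ with $w_s=\max(w_+,w_-)$. For small $\alpha$, uniformly in $\Lambda$,
\[
\|\mathcal R(u_0)\|_\Lambda\le C\alpha(w_0\varepsilon+w_s\varepsilon^2).
\]

\emph{Case 1: $w_0\ge\varepsilon w_s$.}\; Here $\|\mathcal R(u_0)\|_\Lambda\le C\alpha w_0\varepsilon$. An update of $c_+$ enters $\mathcal R_0$ unchanged. By \cref{def:bounded}, each such update has $L^2$ norm at most $CM\alpha\varepsilon$. The initial error of $c_+$ has norm at least $\alpha/C$ when $\varepsilon$ is small. Halving it takes at least $1/(CM\varepsilon)$ steps.

\emph{Case 2: $w_0<\varepsilon w_s$.}\; Here $\|\mathcal R(u_0)\|_\Lambda\le C\alpha w_s\varepsilon^2$. The updates $v$ of $\phi$ and $n$ of $c_s$ at step $t$ therefore satisfy
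\begin{equation}
\|(c_{s,t}v')'\|+\|(n'+s\,n\phi_t')'\|\le CM\alpha\varepsilon^2 .
\label{eq:small}
\end{equation}
There is an $H^2$-neighborhood $U$ of $(\phi^*,c_s^*)$, depending on $\varepsilon$, on which the two operators in \eqref{eq:small} have uniformly bounded inverses. Shrinking $U$, we also have $\|\mathcal L_sv\|\le2\|(c_{s,t}v')'\|$ there. Within $U$, each update has $H^2$ norm $O_\varepsilon(M\alpha)$. By induction, $(\phi_t,c_{s,t})$ stays in $U$ for $1/\varepsilon$ steps if $\alpha$ is small. During that time,
\[
|\langle v,\mathcal L_sz\rangle|=|\langle\mathcal L_sv,z\rangle|\le CM\alpha\varepsilon^2 .
\]

By \eqref{eq:decay}, $\|\mathcal L_sz-z''\|\to0$ as $\varepsilon\to0$. For small $\varepsilon$, the errors $\psi_t=\phi_t-\phi^*$ thus satisfy
\[
\|\psi_t\|\,\|\mathcal L_sz\|\ge\langle\psi_t,\mathcal L_sz\rangle\ge\tfrac34\|\psi_0\|\,\|\mathcal L_sz\|-CM\alpha\varepsilon^2t .
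\]
Since $\|\psi_0\|\|\mathcal L_sz\|\ge\alpha\varepsilon/C$, halving the error of $\phi$ also takes at least $1/(CM\varepsilon)$ steps.

For the linearized problem, the same proof applies without the neighborhood $U$. \qed

\subsection{Proof of \cref{thm:cycle}}
\label{app:cycle}

Write $c=c_+^*=e^{-\varphi}\in[e^{-\zeta},1]$, $\bar c=c+1/c$ and $\mathcal L=\mathcal L_+$. On $X$, define
\[
\langle u,v\rangle_V=\langle cu,cv\rangle+\langle\mathcal Lu,\mathcal Lv\rangle .
\]
We have $\int c(v')^2=-\langle\mathcal Lv,v\rangle$ and $v''=c^{-1}\mathcal Lv+\varphi'v'$. Together with \eqref{eq:slope}, these identities show that $\|\cdot\|_V$ is equivalent to the $H^2$ norm, uniformly in $\ell$. We need two further estimates.

\begin{lemma}[Positivity]
\label{lem:positive}
For $\psi\in X$, we have $\langle-\psi''+\bar c\psi,\,c\psi\rangle\ge a_1\|\psi\|_{H^1}^2$.
\end{lemma}

\begin{proof}
Integrating by parts twice gives
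\[
\langle-\psi''+\bar c\psi,c\psi\rangle=\int c(\psi')^2+\int\bigl(c^2+1-\tfrac12c''\bigr)\psi^2 .
\]
By \eqref{eq:integral} and the equation $\varphi''=1/c-c$,
\[
c''=c\bigl((\varphi')^2-\varphi''\bigr)=3c^2-4c+1+p^2c .
\]
Since $c\le1$ and $p\le1$, it follows that
\[
c^2+1-\tfrac12c''=\tfrac12+c\bigl(2-\tfrac12c-\tfrac12p^2\bigr)\ge\tfrac12 .\qedhere
\]
\end{proof}

This lemma explains why step 2 updates $c_+$: it is the ion that is depleted in the double layer, so that $c\le1$.

\begin{lemma}[Second derivatives]
\label{lem:garding}
If $g,h\in X$ and $\psi=h-g$, then $\|\psi''\|\le C(\|h''\|+\|\mathcal Lg\|+\|\psi'\|)$.
\end{lemma}

\begin{proof}
Put $F=\|h''\|+\|\mathcal Lg\|+\|\psi'\|$ and $q=\varphi'h'$. From $g''=c^{-1}\mathcal Lg+\varphi'g'$, we get
\[
\psi''=f-q,\qquad f=h''-c^{-1}\mathcal Lg+\varphi'\psi',\qquad\|f\|\le CF .
\]
Let $Z=\|q\|+F$. By \eqref{eq:slope},
\[
|q'|=|\varphi''h'+\varphi'h''|\le C(|q|+|h''|).
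\]
Hence $\|q\|_{H^1}+\|\psi''\|\le CZ$. Since $\ell\ge1$, we also have $\|q\|_\infty\le CZ$. By Rolle's theorem, $\psi'$ vanishes somewhere, so $\|\psi'\|_\infty^2\le2\|\psi'\|\|\psi''\|\le CFZ$. Integration by parts now gives
\[
\|q\|^2=\langle q,f\rangle+\langle q',\psi'\rangle-[q\psi']_0^\ell\le CFZ+CF^{1/2}Z^{3/2}.
\]
Since $F\le Z$, this implies $Z^2\le CF^{1/2}Z^{3/2}$. Thus $Z\le CF$, and the claim follows.
\end{proof}

\emph{The linearized cycle.}\; At the start of a cycle, $r_\pm=0$. By \eqref{eq:linear},
\[
n_+=-c\psi,\qquad n_-=\psi/c,\qquad r_0=\psi''-\bar c\psi .
\]
Step 1 adds $\theta g$ to $\psi$, where $g$ minimizes $\|r_0+g''\|^2+\|\mathcal Lg\|^2$. Therefore
\begin{equation}
\langle r_0+g'',v''\rangle+\langle\mathcal Lg,\mathcal Lv\rangle=0\qquad(v\in X).
\label{eq:step1}
\end{equation}
Step 2 adds $\eta c\nu$ to $n_+$, where $\nu$ minimizes $\|r_0+\theta g''+c\nu\|^2+\|\mathcal L(\theta g+\nu)\|^2$. Therefore
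\begin{equation}
\langle\nu,v\rangle_V=-\langle r_0+\theta g'',cv\rangle-\theta\langle\mathcal Lg,\mathcal Lv\rangle\qquad(v\in X).
\label{eq:step2}
\end{equation}
Step 3 restores $r_+=0$ by setting the potential error to $-n_+/c$. Step 4 restores $r_-=0$. The net effect of the cycle is
\[
\psi\longmapsto\psi-\eta\nu .
\]

Take $v=\nu$ in \eqref{eq:step2}. Since $0<\theta\le1$, step 1 does not increase its loss, and so
\begin{equation}
\|\nu\|_V^2\le\|r_0+\theta g''\|^2+\theta^2\|\mathcal Lg\|^2\le\|r_0\|^2\le a_2\|\psi\|_V^2 .
\label{eq:upper}
\end{equation}

Next put $h=\psi+g$ and $H^2_*=\|h''\|^2+\|\mathcal Lg\|^2$. Taking $v=h$ in \eqref{eq:step1} gives
\[
-\langle\mathcal Lg,\mathcal L\psi\rangle=H_*^2-\langle\bar c\psi,h''\rangle .
\]
Substitute this into \eqref{eq:step2} with $v=\psi$, and use $g''=h''-\psi''$:
\[
\langle\nu,\psi\rangle_V=-\langle r_0,c\psi\rangle+\theta\Bigl(H_*^2-\langle h'',(c+\bar c)\psi\rangle+\langle\psi'',c\psi\rangle\Bigr).
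\]
Integration by parts gives $|\langle\psi'',c\psi\rangle|\le C\|\psi\|_{H^1}^2$. By \cref{lem:positive} and Young's inequality,
\[
\langle\nu,\psi\rangle_V\ge(a_1-C\theta)\|\psi\|_{H^1}^2+\tfrac\theta2H_*^2 .
\]
Fix $\theta\in(0,1]$ with $C\theta\le a_1/2$. \Cref{lem:garding} then yields
\begin{equation}
\langle\nu,\psi\rangle_V\ge a_3\|\psi\|_V^2 .
\label{eq:coercive}
\end{equation}
With $\eta=\min(1,a_3/a_2)$, estimates \eqref{eq:upper} and \eqref{eq:coercive} give
\[
\|\psi-\eta\nu\|_V^2\le(1-\eta a_3)\|\psi\|_V^2 .
\]
The linearized cycle therefore contracts by a factor $\varrho_0<1$ that depends only on $\zeta$.

\emph{The nonlinear cycle.}\; The residual \eqref{eq:npp} is affine in each field separately, so a unit block GN step minimizes the loss exactly over that field. For any admissible $\phi$, the unique solution of $\mathcal R_\pm=0$ with the prescribed boundary values is $c_\pm=e^{\mp\phi}$. For any admissible $c_+>0$, the unique solution of $\mathcal R_+=0$ in the variable $\phi$ is $-\log c_+$. Near $u^*$, the cycle thus preserves the relations $c_\pm=e^{\mp\phi}$ and defines a map $\phi\mapsto\Phi(\phi)$.

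Each of the four GN blocks is invertible at $u^*$, and it depends smoothly on $u\in u^*+X^3$. Hence $\Phi$ is smooth near $\phi^*$, and $\Phi(\phi^*)=\phi^*$. Because $\mathcal R(u^*)=0$, the derivative of each step at $u^*$ is the corresponding linearized step. Consequently,
\[
\|\Phi(\phi)-\phi^*\|_V\le\bigl(\varrho_0+o(1)\bigr)\|\phi-\phi^*\|_V\qquad\text{as }\phi\to\phi^*.
\]
On a sufficiently small $V$-ball about $\phi^*$, the map $\Phi$ reduces the error by the factor $\varrho=(1+\varrho_0)/2$. The uniform equivalence of $\|\cdot\|_V$ and the $H^2$ norm completes the proof. \qed

\end{document}
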